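# Exact Rates for Approximating Kato–Jones Distributions Using Mixtures of Wrapped Cauchy Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely a mixture of $m$ wrapped Cauchy distributions, with free weights, locations and concentrations, can approximate a Kato–Jones distribution with $\rho>0$ in $L^1$. Apart from the cases of exact representation, there are two regimes. If the density is strictly positive, the best error is $e^{-Vm}$ up to a polynomial factor, where $V$ is an explicit difference of two Grötzsch moduli. If the density has a zero, the best error is asymptotic to an explicit multiple of $(\log m/m)^{3/2}$. The dichotomy extends to every rational density on the circle that is not a finite wrapped Cauchy mixture, and so to mixtures of Kato–Jones distributions. For positive densities, the exponent is the reciprocal of the least Green capacity of a set carrying a mixing measure. For densities with zeros, we find the exact order of the error.

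## 1. Introduction

Times of day are circular observations, and their distributions are often skewed. A morning rush of traffic, for example, starts abruptly and fades slowly. Such a shape can be modelled by one skewed component or by several symmetric ones. To choose between the two, one needs to know how many symmetric components a skewed one is worth.

Nagasaki et al. (2022) fitted mixtures of the distributions of Kato and Jones (2015) to traffic counts, and supported this choice by two non-representation theorems. Their Theorem 2 implies that an asymmetric Kato–Jones distribution with $\gamma<\rho$ is not a finite mixture of wrapped Cauchy distributions. It says nothing about the size of the discrepancy, which could conceivably decrease faster than any exponential in the number of components.

Rates of approximation by finite mixtures have been studied for other kernels. Ghosal and van der Vaart (2001) obtained upper bounds for normal mixtures by matching moments. Ma et al. (2024) determined, up to constant factors, the number of components needed for classes of normal location mixtures with a fixed variance. Nguyen et al. (2025) gave polynomial upper bounds for location-scale mixtures. None of these results gives a lower bound when every component has its own concentration, as it does here.

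In this paper we prove the sharp quantitative form of the wrapped Cauchy theorem of Nagasaki et al. (2022), without the restriction $\gamma<\rho$. Each lower bound is matched by a construction. For the components of their identifiable parametrization, the best error is only polynomially small, and we find its leading constant.

Section 2 sets out the model, and Section 3 states the results. Section 4 evaluates them at the parameters fitted to the traffic data. Section 5 compares them with results in rational approximation, and Section 6 concludes. All proofs are in the Appendix.

## 2. Model

### 2.1. Definition of the approximation error

Let $\mathbb D$ be the open unit disc and $\mathbb T$ its boundary. For $z\in\mathbb D$ and a probability measure $\nu$ on $\mathbb D$, the wrapped Cauchy density and its mixture are
$$
h_z(\theta)=\frac1{2\pi}\frac{1-|z|^2}{|e^{i\theta}-z|^2},\qquad h_\nu=\int h_z\,d\nu(z).
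$$
For a density $f$ on the circle, define
$$
E_m(f)=\inf\{\|f-h_\nu\|_1:\ \nu\text{ is supported on at most } m\text{ points}\}.
$$

### 2.2. Target densities

The Kato–Jones density is
$$
g_{\rm KJ}(\theta)=\frac1{2\pi}\left\{1+2\gamma\,\frac{\cos(\theta-\mu)-\rho\cos\lambda}{1+\rho^2-2\rho\cos(\theta-\mu-\lambda)}\right\}.
$$
We assume throughout that $0<\rho<1$ and $0<\gamma\le\bar\gamma$, where $\bar\gamma=(1-\rho^2)/\{2(1-\rho\cos\lambda)\}$ is the largest admissible value. Put
$$
c=\frac\gamma\rho e^{-i\lambda},\qquad s=\frac1{|c|+|1-c|}=\frac{\rho}{\gamma+|\rho e^{i\lambda}-\gamma|}.
$$
Then $\rho\le s\le1$, and both endpoints have a meaning.

- We have $s=1$ exactly when $c\in(0,1]$. In that case $g_{\rm KJ}=(1-c)h_0+c\,h_{\rho e^{i\mu}}$. Every asymmetric density therefore has $s<1$.
- We have $s=\rho$ exactly when $\gamma=\bar\gamma$. This is the case in which $g_{\rm KJ}$ has a zero.

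More generally, we call a density *rational* if it is a rational function of $e^{i\theta}$. Finite mixtures of Kato–Jones densities are rational.

### 2.3. Two conformal invariants

Let $\mathcal K(x)=\int_0^{\pi/2}(1-x^2\sin^2t)^{-1/2}dt$. The Grötzsch modulus is the decreasing function
$$
M(x)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-x^2})}{\mathcal K(x)},\qquad 0<x<1 .
$$
The Green function of $\mathbb D$ is $G(z,w)=\log|(1-\bar wz)/(z-w)|$. For a compact set $K\subset\mathbb D$, let $V(K)\in(0,\infty]$ be the infimum of $\iint G\,d\sigma\,d\sigma$ over probability measures $\sigma$ on $K$. Its reciprocal is the Green capacity of $K$.

## 3. Rates of Approximation

### 3.1. A single Kato–Jones distribution

We begin with strictly positive densities.

**Theorem 1.** *Suppose that $\gamma<\bar\gamma$ and $s<1$, and let*
$$
V=M(\rho)-M(s)>0 .
$$
*There is a constant $A$, depending only on $\gamma,\rho,\lambda$, such that for every $m\ge1$*
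$$
A^{-1}m^{-3}e^{-Vm}\le E_m(g_{\rm KJ})\le A\,e^{-Vm}.
$$

The proof is in Appendix A.2.

The upper bound comes from an explicit mixture. Map $\mathbb D$ conformally onto the interior of an ellipse, sending $0$ and $\rho e^{i(\mu+\lambda)}$ to the foci. The components are then placed on a smaller confocal ellipse by Szegő quadrature. The lower bound shows that no other arrangement has a better exponent.

The exponent tends to zero as $\gamma\uparrow\bar\gamma$. The limiting case is important, because every non-uniform component in the identifiable parametrization of Nagasaki et al. (2022) has $\gamma=\bar\gamma$.

**Theorem 2.** *If $\gamma=\bar\gamma$, then as $m\to\infty$*
$$
E_m(g_{\rm KJ})\sim\frac{32\sqrt3}{\pi^4}\,\mathcal K(\rho)^3\sqrt{\gamma(1-\gamma)(1-\rho^2)}\ \left(\frac{\log m}{m}\right)^{3/2}.
$$

The proof is in Appendix A.3.

Thus accuracy $\varepsilon$ requires $\{1+o(1)\}V^{-1}\log(1/\varepsilon)$ components in the first regime. In the second, the number required is of order $\varepsilon^{-2/3}\log(1/\varepsilon)$.

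### 3.2. Mixtures of Kato–Jones distributions

A strictly positive rational density can be written as $h_\nu$ for many different $\nu$. The rate is decided by the representations whose supports have the smallest capacity. Define
$$
V_f=\sup\{V(\operatorname{supp}\nu):\ h_\nu=f,\ \operatorname{supp}\nu\text{ is a compact subset of }\mathbb D\}.
$$

**Theorem 3.** *Let $f$ be a rational density that is not a finite mixture of wrapped Cauchy densities.*

*(i) If $f$ is strictly positive, then $0<V_f<\infty$ and*
$$
\lim_{m\to\infty}E_m(f)^{1/m}=e^{-V_f}.
$$
*If the $L^1$ distance is replaced by the divergence $\int f\log(f/h_\nu)$, the limit is $e^{-2V_f}$.*

*(ii) If $f$ has zeros and the largest of their orders is $2j$, there is a constant $A$, depending on $f$, such that for every $m\ge2$*
$$
A^{-1}\left(\frac{\log m}m\right)^{1+1/(2j)}\le E_m(f)\le A\left(\frac{\log m}m\right)^{1+1/(2j)} .
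$$

The proof is in Appendix A.4.

Part (i) applies to every mixture in the identifiable family of Nagasaki et al. (2022) with some $\lambda_k\ne0$; see Appendix A.1.

The substitution $x=\tan(\theta/2)$ turns wrapped Cauchy densities into Cauchy densities and preserves $L^1$ distances. Theorem 3 therefore also covers Cauchy location-scale mixtures on the line. For Student's $t$ distribution with an odd number $k\ge3$ of degrees of freedom, it shows that the best error is of exact order $(\log m/m)^{k/(k-1)}$.

## 4. Application

Table 1 evaluates Theorem 1 at the maximum likelihood estimates reported by Nagasaki et al. (2022). Each of their two components is taken separately as the target.

**Table 1.** Exponents for the components fitted to the traffic data.

| component | $\gamma$ | $\rho$ | $\lambda$ | $s$ | $V$ | $(\log 10)/V$ |
|---|---|---|---|---|---|---|
| morning | 0.3751 | 0.7267 | 5.3136 | 0.745 | 0.037 | 62 |
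| evening | 0.4855 | 0.1970 | 1.1895 | 0.210 | 0.067 | 34 |

Asymptotically, each further decimal digit of accuracy costs about 62 wrapped Cauchy components for the morning traffic and about 34 for the evening traffic.

When the uniform part is split off, as in the identifiable parametrization, Theorem 2 applies instead. The errors are then asymptotic to about $1.27\,(\log m/m)^{3/2}$ and $1.11\,(\log m/m)^{3/2}$. These figures describe large $m$ and are not estimates of the error for two or three components.

## 5. Comparison with rational approximation

Approximation by $m$ wrapped Cauchy densities is rational approximation with $m$ free poles in $\mathbb D$ and *positive* residues. The closest earlier results concern unrestricted residues.

Walsh's bound gives the exponent $V(K)$ for a function holomorphic off $K$. For functions with a polar singular set containing branch points, the work of Stahl and of Gonchar and Rakhmanov gives the exact exponent $2\sup V(K)$. Here $K$ runs over the cuts that make the function single-valued. Baratchart et al. (2024) review and extend this theory.

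Our targets are themselves rational, so the unrestricted error is eventually zero. The whole error in Theorem 3 comes from the constraint on the residues. The extremal problem is accordingly different: the set must carry a positive mixing measure, and the factor 2 is absent.

We take from that theory the device of cancelling poles by a Blaschke product and studying its level sets. The other classical tools are circular projection in the manner of Beurling, balayage, Grötzsch's inequalities and moment matching. Two further steps are needed. One extracts an exact mixing measure of small capacity from a sequence of good mixtures. The other attains Walsh's exponent with positive weights.

## 6. Conclusion

We have found the exact exponent for approximating a positive rational density by wrapped Cauchy mixtures, and the exact order when the density has zeros. For a single Kato–Jones distribution, the exponent and the constant in the second regime are explicit.

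The polynomial factor in Theorem 1 is not determined. Our lower bounds also use the rationality of the wrapped Cauchy kernel, so they do not cover other symmetric components such as von Mises distributions.

## References

Anderson, G. D., Vamanamurthy, M. K. and Vuorinen, M. K. (1997). *Conformal Invariants, Inequalities, and Quasiconformal Maps*. New York: Wiley.

Baratchart, L., Stahl, H. and Yattselev, M. (2024). n-th root optimal rational approximants to functions with polar singular set. arXiv:2405.16308.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, **29**, 1233–1263.

Jones, W. B., Njåstad, O. and Thron, W. J. (1989). Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. *Bulletin of the London Mathematical Society*, **21**, 113–152.

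Kato, S. and Jones, M. C. (2015). A tractable and interpretable four-parameter family of unimodal distributions on the circle. *Biometrika*, **102**, 181–190.

Lehto, O. and Virtanen, K. I. (1973). *Quasiconformal Mappings in the Plane*, 2nd ed. Berlin: Springer.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Nagasaki, K., Kato, S., Nakanishi, W. and Jones, M. C. (2022). Traffic count data analysis using mixtures of Kato–Jones distributions. arXiv:2206.01355.

Nguyen, H. D., Nguyen, T., Westerhout, J. and Guo, X. (2025). Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612.

Tsuji, M. (1959). *Potential Theory in Modern Function Theory*. Tokyo: Maruzen.

## Appendix A. Proofs

The letter $A$ denotes positive constants that may change from line to line. They depend on the target and on auxiliary objects fixed in advance, but not on $m$, the approximating mixture or the test function. We write $u^\pm$ for the positive and negative parts of $u$, and put $y_m=(\log m)/m$.

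### A.1. Preliminaries

We use three classical facts.

**(F1)** Every absolutely continuous probability measure on $\mathbb T$ shares its trigonometric moments of orders $|p|<m$ with a probability measure on at most $m$ points of $\mathbb T$. This is Szegő quadrature (Jones et al., 1989).

**(F2)** Let $K\subset\mathbb D$ be compact. Every Blaschke product $B$ of degree $n$ satisfies $\max_K|B|\ge e^{-nV(K)}$. For each $r<V(K)$, there is a Blaschke product $b$, of some degree $l$ and with all its zeros in $K$, such that $\max_K|b|<e^{-lr}$. These statements follow from the equilibrium measure and from Fekete points, respectively (Tsuji, 1959, Chapter III).

**(F3)** Assign modulus $t$ to a ring domain conformally equivalent to $\{1<|\zeta|<e^t\}$. Then $\mathbb D\setminus[0,x]$ has modulus $M(x)$. Two disjoint ring domains in $\mathbb D$, each separating $\{0,x\}$ from $\mathbb T$, have moduli whose sum is at most $M(x)$ (Lehto and Virtanen, 1973, Chapters I and II). Also $M'(x)=-\pi^2/\{4x(1-x^2)\mathcal K(x)^2\}$ (Anderson et al., 1997, Chapter 5).

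For a polynomial $F$, we have $\int F(e^{i\theta})h_\nu(\theta)\,d\theta=\int F\,d\nu$. Parseval's identity therefore gives, for compactly supported $\nu$ and $\nu'$,
$$
\|h_\nu-h_{\nu'}\|_2\le\sqrt2\,\sup\Big\{\Big|\int F\,d(\nu-\nu')\Big|:\ F\text{ a polynomial},\ \|F\|_2\le1\Big\}, \tag{1}
$$
where the norms are those of $L^2(\mathbb T,d\theta)$.

For a rational density $f$, let $R_f$ be the rational function with $R_f(e^{i\theta})=2\pi e^{-i\theta}f(\theta)$. Let $S$ be its set of poles in $\mathbb D$, and let $d$ be their total multiplicity. For $F$ holomorphic near $S$, put
$$
L_f(F)=\sum_{a\in S}\operatorname{Res}_a(FR_f).
$$
Then $L_f(F)=\int F(e^{i\theta})f(\theta)\,d\theta$ for polynomials $F$.

After a rotation, we may assume that $\mu+\lambda=0$ for a single Kato–Jones density. Then
$$
R_{h_z}(w)=\frac1{w-z}+\frac{\bar z}{1-\bar zw},\qquad
R_{g_{\rm KJ}}(w)=\frac{1-c}w+\frac c{w-\rho}+\frac{\bar c\rho}{1-\rho w}.
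$$
In particular, a finite wrapped Cauchy mixture has only positive residues in $\mathbb D$. A Kato–Jones mixture with distinct $\rho_k$ and some $\lambda_k\ne0$ does not have this property. If it has a uniform component, it is also strictly positive. This justifies the remark after Theorem 3.

Write $[z,w]=e^{-G(z,w)}$ for the pseudo-hyperbolic distance.

**Lemma 1.** *Let $B$ be a Blaschke product of degree $n$, and let $r>0$. Suppose that $|B|\le e^{-nr}$ on a connected set $K\subset\mathbb D$.*

*(i) For all $z,w\in K$, $[z,w]\le\tanh\{\pi^2/(4r)\}$.*

*(ii) Let $w\in\mathbb D$ and $0<\delta<\delta'$. If $K$ contains points $z,z'$ with $[w,z]\le\delta$ and $[w,z']\ge\delta'$, then*
$$
\frac1n\log\frac1{|B(w)|}\ge r-\frac{\pi^2}{4\log(\delta'/\delta)}.
$$

*Proof.* By a Möbius transformation, take $w=0$. Let $a_1,\dots,a_n$ be the zeros of $B$. Since $G(z,a)\le G(|z|,|a|)$, we have
$$
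nr\le\sum_kG(x,|a_k|)
$$
for every $x$ in the interval $\{|z|:z\in K\}$.

For (i), put $x=\tanh u$ and integrate in $u$. Use $G(\tanh u,\tanh v)=\log\coth|u-v|$ and $\int_{\mathbb R}\log\coth|u|\,du=\pi^2/4$.

For (ii), we may assume that no $a_k$ is zero. For $0<a<1$, we have $G(x,a)\le G(0,a)-\log|1-x/a|$. Integrate over $[\delta,\delta']$ against $dx/x$, and use $\int_0^\infty(-\log|1-u|)^+du/u=\pi^2/4$. $\square$

Now let $\nu=\sum_{k=1}^m\pi_k\delta_{z_k}$ and $\varepsilon=\|f-h_\nu\|_1$. From here on, $B$ is the Blaschke product of degree $n=m+d$ whose zeros are the $z_k$ and the poles in $S$, with multiplicity. Put $\Delta=R_f-R_{h_\nu}$.

The function $\Delta B$ is holomorphic on the closed disc, and $|B|=1$ on $\mathbb T$. Hence
$$
\frac1{2\pi}\int_0^{2\pi}|\Delta B|(xe^{i\theta})\,d\theta\le\varepsilon,\qquad 0\le x\le1. \tag{2}
$$
Since $B$ covers $\mathbb D$ exactly $n$ times, we also have
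$$
\iint_{\{w\in\mathbb D:\,|B|>e^{-L}\}}\big|\nabla\log|B|\big|^2=2\pi nL,\qquad L>0. \tag{3}
$$

**Lemma 2.** *Fix $r_0>0$. For $r\ge r_0$, let $U$ be the union of the components of $\{|B|<e^{-nr}\}$ that meet $S$. Then $U$ lies in a compact subset of $\mathbb D$ depending only on $f$ and $r_0$. For every bounded holomorphic $F$ on $U$,*
$$
\Big|L_f(F)-\int_UF\,d\nu\Big|\le A\,n\,e^{nr}\varepsilon\,\sup_U|F|.
$$

*Proof.* The first claim follows from Lemma 1(i). Cauchy's formula and (2) then give $|\Delta B|\le A\varepsilon$ on $U$.

Take a regular value $t<e^{-nr}$ of $|B|$. By the residue theorem, the difference to be estimated is $(2\pi i)^{-1}\oint F\Delta\,dw$, taken over $U\cap\{|B|=t\}$. There $|\Delta|\le A\varepsilon/t$. The curve $\{|B|=t\}$ meets each line at most $2n$ times, so Crofton's formula bounds its length by $2\pi n$. Let $t\uparrow e^{-nr}$. $\square$

### A.2. Proof of Theorem 1

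Let $f=g_{\rm KJ}$ with $\mu+\lambda=0$ and $s<1$. Then $S=\{0,\rho\}$ and $L_f(F)=(1-c)F(0)+cF(\rho)$. Keeping $c$ fixed, define
$$
f_x(\theta)=\frac1{2\pi}\Big(1+2\operatorname{Re}\frac{cx}{e^{i\theta}-x}\Big),\qquad 0<x<1 .
$$
Thus $f_\rho=f$. For $F$ holomorphic in $\mathbb D$ and continuous on its closure, $\int Ff_x\,d\theta=(1-c)F(0)+cF(x)$.

The point $x/(e^{i\theta}-x)$ traces the circle with centre $x^2/(1-x^2)$ and radius $x/(1-x^2)$. It follows that
$$
2\pi\min_\theta f_x=\frac{(1-x/s)\{1-x(|c|-|1-c|)\}}{1-x^2}. \tag{4}
$$
The factor in braces is at least $1-x$. Hence $f_s\ge0$, while $2\pi\min f_x\le-(x-s)/2$ for $x>s$.

**Lower bound.** Let $\nu$ be supported on at most $m$ points, so that $n=m+2$. Choose $r\in[V+1/n,V+2/n]$ such that $e^{-nr}$ is a regular value of $|B|$. Take $U$ as in Lemma 2.

Suppose first that $0$ and $\rho$ lie in different components of $U$. Apply Lemma 2 to the indicator of the component containing $\rho$. This gives
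$$
0<\operatorname{dist}(c,[0,1])\le Ane^{nr}\varepsilon,
$$
which is stronger than required.

Otherwise $U$ is connected, and by the maximum principle it is a Jordan domain. Map it conformally onto $\mathbb D$ by $\phi$, with $\phi(0)=0$ and $\phi(\rho)=x>0$. The ring $U\setminus\phi^{-1}([0,x])$ has modulus $M(x)$.

The function $\min\{1,(nr)^{-1}\log(1/|B|)\}$ equals 1 on $\overline U$ and 0 on $\mathbb T$. By (3), its Dirichlet integral is $2\pi/r$. By Dirichlet's principle, the ring $\mathbb D\setminus\overline U$ has modulus at least $r$. Now (F3) gives
$$
M(x)\le M(\rho)-r\le M(s)-1/n,
$$
and hence $x-s\ge1/(An)$.

Put $x'=(x+s)/2$, let $\theta$ minimize $f_{x'}$, and take
$$
F=\frac{xe^{i\theta}+x'\phi}{xe^{i\theta}-x'\phi}.
$$
On $U$ we have $\operatorname{Re}F>0$ and $|F|\le4/(x-s)$. Thus $\operatorname{Re}\int_UF\,d\nu\ge0$. On the other hand,
$$
\operatorname{Re}L_f(F)=2\pi f_{x'}(\theta)\le-(x-s)/4 .
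$$
Lemma 2 yields $(x-s)^2\le Ane^{nr}\varepsilon$. Since $nr\le nV+2$, we obtain $\varepsilon\ge A^{-1}m^{-3}e^{-Vm}$.

**Upper bound.** This is the case $x=s$ of the next lemma, because $f_s\ge0$. The finitely many $m<1/V$ are covered by enlarging $A$. The lemma also allows $s=\rho$, as needed for Theorem 2.

**Lemma 3.** *Fix $x_1\in(s,1)$. Let $\rho<x\le x_1$, $y=M(\rho)-M(x)$ and $m\ge1/y$. Then*
$$
E_m(f)\le2\int f_x^-\,d\theta+Ae^{-my},
$$
*where $A$ does not depend on $x$ or $m$.*

*Proof.* Put $\varrho_x=e^{M(x)}$, and let $\mathcal E_x$ be the interior of the ellipse $\{(\zeta+\zeta^{-1})/2:|\zeta|=\varrho_x\}$. By symmetry, there is a conformal map $\psi_x:\mathbb D\to\mathcal E_x$ with $\psi_x(0)=-1$ that takes a segment $[0,x']$ onto $[-1,1]$. Since $\mathcal E_x\setminus[-1,1]$ has modulus $M(x)$, we have $x'=x$.

The map $\chi=\psi_\rho^{-1}\circ\psi_x$ takes the closed disc into $\mathbb D$, with $\chi(0)=0$ and $\chi(x)=\rho$. Comparing trigonometric moments gives
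$$
f=\int h_{\chi(e^{it})}\,f_x(t)\,dt .
$$
Let $t$ have density $f_x^+/\int f_x^+$, and let $\nu$ be the law of $\chi(e^{it})$. Then $\|f-h_\nu\|_1\le2\int f_x^-$.

Write $\psi_x(e^{it})=(\zeta+\zeta^{-1})/2$ with $\zeta=\varrho_xe^{i\omega}$, and let $\sigma$ be the law of $\omega$. The derivative $d\omega/dt$ is $M(x)$ times the inward normal derivative of the harmonic measure of $[0,x]$ in $\mathbb D\setminus[0,x]$. Comparison with $[0,\rho]$ bounds it below, uniformly in $x$. So $\sigma$ has density at most $A$.

Let $\sigma_m$ be given by (F1), and let $\nu_m$ be its image on $\chi(\mathbb T)$. The measures $\sigma$ and $\sigma_m$ have the same Fejér mean of degree $m-1$. Therefore $\sigma_m$ gives mass at most $A/m$ to every arc of length $1/m$. Since $y\ge1/m$, the Poisson integrals of both measures at radius $e^{-y}$ are at most $A$. By subharmonicity,
$$
\int|\Phi(e^{-y\pm i\omega})|\,d(\sigma+\sigma_m)(\omega)\le A\|\Phi\|_2,\qquad\Phi\in H^2. \tag{5}
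$$

For a polynomial $F$, expand
$$
F\circ\psi_\rho^{-1}\Big(\frac{\zeta+\zeta^{-1}}2\Big)=a_0+\sum_{p\ge1}a_p(\zeta^p+\zeta^{-p}).
$$
Parseval's identity on $|\zeta|=\varrho_\rho$ gives $\sum|a_p|^2\varrho_\rho^{2p}\le A\|F\|_2^2$. On $|\zeta|=\varrho_x=\varrho_\rho e^{-y}$, the terms with $p<m$ have the same integral under $\sigma$ and $\sigma_m$. The other terms sum to
$$
e^{-my}\big\{e^{im\omega}\Phi_1(e^{-y+i\omega})+e^{-im\omega}\Phi_2(e^{-y-i\omega})\big\},
$$
where
$$
\Phi_1(w)=\sum_{p\ge m}a_p\varrho_\rho^pw^{p-m},\qquad\Phi_2(w)=\sum_{p\ge m}a_p\varrho_\rho^p\varrho_x^{-2p}w^{p-m}.
$$
Both functions have norm at most $A\|F\|_2$. By (5) and (1), $\|h_\nu-h_{\nu_m}\|_2\le Ae^{-my}$. $\square$

### A.3. Proof of Theorem 2

The lower bound rests on two competing requirements. A mixture can be small near a zero of $f$ only if most of its mixing measure is close to $\mathbb T$. But if the components are too close to $\mathbb T$, then $m$ of them cannot produce a smooth density. The next lemma gives the sharp form of the second requirement.

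**Lemma 4.** *Let $f$ be a rational density and $\alpha>0$. Suppose that, along a sequence of $m\to\infty$, the measure $\nu_m$ is supported on at most $m$ points and $\varepsilon_m=\|f-h_{\nu_m}\|_1\le m^{-\alpha+o(1)}$. Suppose also that the measures $\tau_m=y_m^{-1}(1-|z|)\nu_m$ converge weakly on $\overline{\mathbb D}$ to a finite measure $\tau$. Then, for every continuous $k\ge0$ on $\overline{\mathbb D}$,*
$$
\int k\,d\tau\ge\frac\alpha{2\pi}\Big(\int\sqrt{k(e^{i\theta})f(\theta)}\,d\theta\Big)^2 .
$$

*Proof.* Use the conformal coordinates $w=e^{-y+i\theta}$. Fix $0<\alpha'<\alpha$ and $T>0$, and put $L=\alpha'\log m$. Let $Y_m(\theta)$ be the largest number in $(0,T]$ such that $|B|>e^{-L}$ for $0\le y<y_mY_m(\theta)$. Put $\Omega_m=\{0<y<y_mY_m(\theta)\}$.

Where $Y_m<T$, the Cauchy–Schwarz inequality gives
$$
L^2\le y_mY_m\int_0^{y_mY_m}\big|\partial_y\log|B|\big|^2dy.
$$
By (3),
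$$
\int\frac{d\theta}{Y_m}\le\frac{2\pi}T+\frac{2\pi ny_m}L=\frac{2\pi}T+\frac{2\pi}{\alpha'}+o(1). \tag{6}
$$
Pass to a subsequence along which $Y_m\to Y$ weak-star in $L^\infty$. We claim that
$$
fY\,d\theta\le d\tau\quad\text{on }\mathbb T. \tag{7}
$$

Let $u_1$ be the Green potential of $\nu_m$. Differentiation gives $|\nabla u_1|=|wR_{h_{\nu_m}}(w)|$ in our coordinates. By (2),
$$
y_m^{-1}\iint_{\Omega_m}|\Delta|\,dy\,d\theta\le2\pi T\varepsilon_me^L\to0.
$$
Also $|wR_f(w)|-2\pi f(\theta)\to0$ uniformly on $\Omega_m$. Hence
$$
y_m^{-1}\iint_{\Omega_m}\big||\nabla u_1|-2\pi f(\theta)\big|\,dy\,d\theta\to0. \tag{8}
$$

Next take a continuous $\varphi\ge0$ on $\mathbb T$ and $1/2<x<1$. Put
$$
u_2(w)=\frac1{2\pi}\int G(w,xe^{it})\varphi(t)\,dt.
$$
This function is continuous, vanishes on $\mathbb T$ and is smooth near $\mathbb T$. Its inward normal derivative is the Poisson integral $\varphi_x$ of $\varphi$ at radius $x$. Thus $u_2/(1-|w|)$ extends continuously to $\overline{\mathbb D}$, with boundary values $\varphi_x$. Moreover $u_2\le\|\varphi\|_\infty\log\{1/\max(x,|w|)\}$. So the quotient is bounded uniformly in $x$, and it tends to zero inside $\mathbb D$ as $x\to1$.

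The function $v=\min(u_1,u_2)$ is continuous, superharmonic and zero on $\mathbb T$. It is therefore the Green potential of a positive measure $\sigma$. By the symmetry of $G$,
$$
\int v\,d\sigma\le\int u_1\,d\sigma=\int v\,d\nu_m\le\int u_2\,d\nu_m .
$$
The Dirichlet integral of $v$ is $2\pi\int v\,d\sigma$. Almost everywhere, $\nabla v$ equals $\nabla u_1$ or $\nabla u_2$. Consequently,
$$
\iint_{\Omega_m}\min(|\nabla u_1|,|\nabla u_2|)^2\,dy\,d\theta\le2\pi\int u_2\,d\nu_m .
$$
Divide by $y_m$ and let $m\to\infty$, using (8) and the uniform convergence of $|\nabla u_2|$ to $\varphi_x$ on $\Omega_m$. Then let $x\to1$. This gives
$$
\int\min(2\pi f,\varphi)^2\,Y\,d\theta\le2\pi\int_{\mathbb T}\varphi\,d\tau .
$$
For a closed set $I\subset\mathbb T$, let $\varphi$ decrease to $2\pi f1_I$. We obtain $\int_If^2Y\,d\theta\le\int_If\,d\tau$, which proves (7).

Finally,
$$
\Big(\int\sqrt{kf}\,d\theta\Big)^2\le\int kfY_m\,d\theta\int\frac{d\theta}{Y_m}.
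$$
Pass to the limit using (6) and (7), and then let $T\to\infty$ and $\alpha'\uparrow\alpha$. $\square$

**Lemma 5.** *Let $f$ be a rational density with $f(\theta)\sim\kappa(\theta-\theta_0)^{2j}$ as $\theta\to\theta_0$, where $\kappa>0$ and $j\ge1$. Put*
$$
\alpha=1+\frac1{2j},\qquad H=\frac\alpha{2\pi^2}\Big(\int\frac{\sqrt{f(\theta)}}{|e^{i\theta}-e^{i\theta_0}|}\,d\theta\Big)^2 .
$$
*Then $\liminf E_m(f)/y_m^\alpha\ge(4/\alpha)\kappa^{1-\alpha}H^\alpha$.*

*Proof.* We may assume that the lower limit is finite. Along a subsequence, choose $\nu_m$ so that $\varepsilon_m/y_m^\alpha$ converges to it.

Put $\eta_m=\int(1-|z|)\,d\nu_m$. Since $h_z\ge(1-|z|)/(4\pi)$,
$$
\varepsilon_m\ge\int\{\eta_m/(4\pi)-f\}^+d\theta\ge\eta_m^\alpha/A .
$$
Thus $\eta_m\le Ay_m$, and Lemma 4 applies along a further subsequence.

Let $k$ be continuous on $\overline{\mathbb D}$, vanish near $e^{i\theta_0}$, and satisfy
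$$
0\le k(z)\le\frac{1+|z|}{2\pi|z-e^{i\theta_0}|^2}.
$$
For each fixed real $u$, the formula for $h_z$ gives
$$
\liminf y_m^{-1}h_{\nu_m}\big(\theta_0+uy_m^{1/(2j)}\big)\ge\int k\,d\tau.
$$
Apply Lemma 4 and let $k$ increase to its upper bound. The lower limit is then at least $H$.

Since $\varepsilon_m=2\int(h_{\nu_m}-f)^+d\theta$, Fatou's lemma yields
$$
\lim\frac{\varepsilon_m}{y_m^\alpha}\ge2\int_{\mathbb R}(H-\kappa u^{2j})^+du=\frac4\alpha\kappa^{1-\alpha}H^\alpha .\qquad\square
$$

**Lower bound in Theorem 2.** Let $f=g_{\rm KJ}$ with $\gamma=\bar\gamma$. Then $s=\rho$, $\rho|c|=\gamma$ and $\rho|1-c|=1-\gamma$.

By (4), $f$ has a zero $\theta_0$. The function $2\pi f(\theta)|e^{i\theta}-\rho|^2$ is a nonnegative trigonometric polynomial of degree one, so it is a multiple of $|e^{i\theta}-e^{i\theta_0}|^2$. Comparing the absolute values of the residues of $R_f$ at $0$ and at $\rho$ gives
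$$
f(\theta)=\frac{1-\gamma}{2\pi}\,\frac{|e^{i\theta}-e^{i\theta_0}|^2}{|e^{i\theta}-\rho|^2},\qquad|e^{i\theta_0}-\rho|^2=\frac{\gamma(1-\rho^2)}{1-\gamma}.
$$
Since $\int|e^{i\theta}-\rho|^{-1}d\theta=4\mathcal K(\rho)$, Lemma 5 applies with
$$
\alpha=\frac32,\qquad\kappa=\frac{(1-\gamma)^2}{2\pi\gamma(1-\rho^2)},\qquad H=\frac{6(1-\gamma)\mathcal K(\rho)^2}{\pi^3}.
$$
The resulting bound $\frac83\kappa^{-1/2}H^{3/2}$ is the constant in Theorem 2.

**Upper bound in Theorem 2.** In Lemma 3, choose $x$ so that $y=\frac32y_m$. By (F3),
$$
x-\rho\sim6\pi^{-2}\rho(1-\rho^2)\mathcal K(\rho)^2y_m.
$$
By (4),
$$
-\min f_x\sim\frac{(1-\gamma)(x-\rho)}{\pi\rho(1-\rho^2)}\sim Hy_m .
$$
We have $f_x\to f$ in $C^2$, and $\theta_0$ is the only zero of $f$. Taylor's formula at the minimum of $f_x$ therefore gives
$$
2\int f_x^-\,d\theta\sim\tfrac83\kappa^{-1/2}(Hy_m)^{3/2}.
$$
The other term in Lemma 3 is $Am^{-3/2}=o(y_m^{3/2})$. $\square$

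### A.4. Proof of Theorem 3

**Part (ii).** The lower bound follows from Lemma 5 and the monotonicity of $E_m$.

For the upper bound, let $y>0$ be small. Multiply the $p$th Fourier coefficient of $f$ by $e^{|p|y}$, and call the resulting function $\tilde f$. The coefficients of $f$ decay geometrically, so
$$
\|\tilde f-f\|_\infty\le Ay,\qquad f=\int h_{e^{-y+it}}\,\tilde f(t)\,dt. \tag{9}
$$
Hence $\int\tilde f^-\le\int(Ay-f)^+\le Ay^{1+1/(2j)}$.

Apply (F1) to $\tilde f^+/\int\tilde f^+$, and place the $m$ atoms on the circle of radius $e^{-y}$. By Parseval's identity,
$$
E_m(f)\le2\int\tilde f^-\,d\theta+A\Big(\sum_{p\ge m}e^{-2py}\Big)^{1/2}.
$$
Taking $y=3y_m$ proves (ii).

**Part (i): lower bound.** Let $f>0$. Then $\tilde f>0$ for small $y$, so (9) shows that $V_f>0$.

Suppose that $\liminf E_m(f)^{1/m}<e^{-r}$ for some $r>0$. We show that $V_f\ge r$. Along a subsequence there are measures $\nu_m$, on at most $m$ points, with $ne^{nr}\varepsilon_m\to0$.

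Let $U_m$ be the set in Lemma 2, and let $U_{m,a}$ be its component containing $a\in S$. All these sets lie in a fixed compact subset of $\mathbb D$. Along a further subsequence, each $\overline{U_{m,a}}$ converges in the Hausdorff metric to a compact set $K_a$, and $\nu_m|_{U_m}$ converges weakly to a measure $\nu$. This measure is supported in $K=\bigcup_aK_a$.

Lemma 2 with $F(w)=w^p$ gives $\int w^pd\nu=\int e^{ip\theta}f\,d\theta$ for every $p\ge0$. Thus $\nu$ is a probability measure and $h_\nu=f$.

If $K_a=\{a\}$, then $B$ vanishes on $K_a$. Otherwise, Lemma 1(ii) applies to the connected set $\overline{U_{m,a}}$ and every $w\in K_a$, with a fixed $\delta'>0$ and with $\delta\to0$. In both cases $\max_{K_a}|B|\le e^{-n\{r-o(1)\}}$. By (F2),
$$
V_f\ge V(\operatorname{supp}\nu)\ge V(K)\ge r.
$$
This proves that $\liminf E_m(f)^{1/m}\ge e^{-V_f}$.

**Part (i): upper bound.** Let $f=h_\nu$, where $\nu$ has compact support $K\subset\mathbb D$, and let $0<r<V(K)$. We discretize a mixing measure and then move the atoms slightly, keeping their positive weights fixed.

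*Step 1: an initial quadrature.* By (F2), there is a Blaschke product
$$
b(w)=\frac{\prod_{i=1}^l(w-a_i)}{Q(w)},\qquad Q(w)=\prod_{i=1}^l(1-\bar a_iw),\qquad a_i\in K,
$$
and a regular value $t$ of $|b|$, such that $\max_K|b|<t<e^{-lr}$. Put $\beta=b/t$ and $\Gamma=\{|\beta|=1\}$.

The components of $\{|\beta|<1\}$ are bounded by disjoint analytic Jordan curves $\Gamma_i$. Each component contains a zero of $b$, and so has positive $\nu$-measure.

Sweep $\nu$ onto $\Gamma$ by harmonic measure, and call the result $\sigma$. Then $h_\sigma=f$. The Riemann maps of the components extend across their boundaries. Hence $d\sigma=W\,d(\arg\beta)/(2\pi)$ with $W$ strictly positive and real analytic.

Choose $\delta>0$ so that $\mathcal C=\{e^{-\delta}\le|\beta|\le e^\delta\}$ consists of disjoint annuli in $\mathbb D$ around the $\Gamma_i$. Take it small enough that $\mathcal C$ contains no critical point of $\beta$ and $W$ extends holomorphically to $\mathcal C$.

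For large $N$, let $w_1,\dots,w_{lN}$ be the roots of $\beta^N=1$. On each $\Gamma_i$, choose weights $\pi_k$ proportional to $W(w_k)$ and summing to $\sigma(\Gamma_i)$. Then $\pi_k\ge1/(AN)$. For $F$ holomorphic on $\mathcal C$,
$$
\Big|\sum_k\pi_kF(w_k)-\int F\,d\sigma\Big|\le Ae^{-\delta N}\max_{\mathcal C}|F'|. \tag{10}
$$
To see this, sum $WF$ over the solutions of $\beta(w)=\zeta$ in the $i$th annulus. The sum is holomorphic for $e^{-\delta}\le|\zeta|\le e^\delta$. Its mean over the $N$th roots of unity therefore differs from its mean over $\mathbb T$ by at most $Ae^{-\delta N}\max_{\mathcal C}|F|$. The case $F=1$ shows that $\pi_k=N^{-1}W(w_k)\{1+O(e^{-\delta N})\}$. This proves (10) with $F$ in place of $F'$ on the right. The left side is unchanged when a separate constant is subtracted from $F$ on each annulus, and (10) follows.

*Step 2: a sampling inequality.* Put $J=N-\lceil(6/\delta)\log N\rceil$ and
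$$
X=\{P/Q^J:\deg P\le lJ\},\qquad\|F\|_*=\max_\Gamma|F'|.
$$
If $F\in X$, then $F'=P_1/Q^{J+1}$ with $\deg P_1<l(J+1)$. Apply the maximum principle to $F'$ inside $\Gamma$, and to $F'/\beta^{J+1}$ outside $\Gamma$, including at infinity. This gives
$$
|F'|\le\max(1,|\beta|)^{J+1}\|F\|_*\quad\text{in }\mathbb D. \tag{11}
$$
By Cauchy's estimate, $|F''|\le AN\|F\|_*$ within distance $1/N$ of $\Gamma$.

Since $J<N$, the rational function $F'/(\beta^N-1)$ vanishes at infinity, and its only possible poles are simple ones at the $w_k$. Hence
$$
F'(w)=\sum_kF'(w_k)\,\frac{\beta(w)^N-1}{(\beta^N)'(w_k)(w-w_k)}.
$$
For $w\in\Gamma$, we have $|\beta(w)^N-1|\le AN|w-w_k|$. Also $|(\beta^N)'(w_k)|\ge N/A$. Therefore
$$
\|F\|_*\le AN\sum_k\pi_k|F'(w_k)|.
$$
By the Hahn–Banach theorem, every linear functional $\Lambda$ on $X$ that vanishes on constants can be written as
$$
\Lambda(F)=\sum_k\pi_kv_kF'(w_k),\qquad\|v\|_\infty\le AN\|\Lambda\|, \tag{12}
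$$
where $\|\Lambda\|$ is the norm dual to $\|\cdot\|_*$.

*Step 3: moving the atoms.* For $u\in\mathbb C^{lN}$ with $\|u\|_\infty\le N^{-3}$, define
$$
\Lambda_u(F)=\sum_k\pi_kF(w_k+u_k)-\int F\,d\sigma,\qquad F\in X.
$$
This functional vanishes on constants. By (10) and (11), $\|\Lambda_0\|\le N^{-5}$ for large $N$.

Given $u$, use (12) to choose $v$ representing $-\Lambda_u$. Provided that $\|u+v\|_\infty\le N^{-3}$, the bound on $F''$ gives
$$
\|\Lambda_{u+v}\|\le AN^{-2}\|v\|_\infty\le AN^{-1}\|\Lambda_u\|\le\tfrac12\|\Lambda_u\|.
$$
Iterate from $u=0$. The displacements sum to at most $AN^{-4}<N^{-3}$, so the proviso holds at every step. The iterates converge to a vector $u$ with $\Lambda_u=0$.

Thus the probability measure $\nu'=\sum_k\pi_k\delta_{w_k+u_k}$ has at most $lN$ atoms and agrees with $\sigma$ on $X$.

*Step 4: the error.* The space $X$ is the orthogonal complement of $wb^JH^2$ in $H^2$. So every polynomial $F$ is the sum of an element of $X$ and a function $wb^J\Phi$ with $\|\Phi\|_2\le\|F\|_2$. On the supports of $\sigma$ and $\nu'$, we have $|wb^J\Phi|\le At^J\|F\|_2$. By (1),
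$$
\|f-h_{\nu'}\|_2\le At^J\le e^{-rlN+O(\log N)}.
$$
Since $E_m$ is nonincreasing, $\limsup E_m(f)^{1/m}\le e^{-r}$. Taking the supremum over $r$ and $\nu$ proves that $E_m(f)^{1/m}\to e^{-V_f}$.

**Part (i): the remaining claims.** The atoms of $\nu'$ lie in a compact set independent of $N$, so $h_{\nu'}\ge1/A$. Hence
$$
\int f\log(f/h_{\nu'})\le\int\frac{(f-h_{\nu'})^2}{h_{\nu'}}\le A\|f-h_{\nu'}\|_2^2 .
$$
Pinsker's inequality gives the matching lower bound $E_m(f)^2/2$ for the divergence from any mixture of $m$ components. This proves the statement about the divergence.

Finally, suppose that $V_f=\infty$. Then $E_m(f)^{1/m}\to0$, so the construction in the lower bound applies for every $r$. By Lemma 1(i), it gives a mixing measure for $f$ supported within pseudo-hyperbolic distance $\tanh\{\pi^2/(4r)\}$ of $S$. A weak limit as $r\to\infty$ is a mixing measure for $f$ supported on the finite set $S$. This contradicts the hypothesis, so $V_f<\infty$. $\square$
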